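# An Exact Overpayment Law for Mobility Aware Routing in Random Ad hoc Networks with Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truthful routing protocols pay selfish relays more than their costs. For the Ad Hoc-VCG auction, the known bound on the ratio of payment to cost is exponential in the path loss exponent and proportional to the spread of the nodes' energy prices. We study this ratio, as a ratio of expectations, in a Poisson network in $m\ge2$ dimensions. Nodes move independently along predictable trajectories and have unlimited power control, with path loss exponent $\alpha\ge2$. Prices may follow any distribution bounded away from zero and infinity, provided that the source is not cheaper than all relays. At every source–destination distance, the ratio is at most $1+\alpha/(m-1)$. On long routes it equals $1+(\alpha-1)/m$ minus explicit nonnegative terms for fixed costs and motion, up to a vanishing error. Thus it tends to $3/2$ in a planar free-space network at rest without fixed costs, whatever the price distribution, and mobility cannot raise it above this value. The constant is optimal. For every mobility model, no Bayesian incentive compatible and individually rational mechanism that always buys a route has a smaller long-route guarantee over these distributions, even if it knows the distribution.

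## 1 Introduction

In a Mobile Ad hoc Network (MANET), a packet reaches a distant node only if other nodes relay it. Relaying uses energy, and a node with its own owner will do it only for compensation. Since each node alone knows what its energy is worth, the compensation must also make honest reporting its best choice.

Pricing based methods achieve this by adding a premium to each relay's cost. The standard example is Ad Hoc-VCG [1], which selects the cheapest route and gives each relay the amount that its presence saves. The practical value of such a method depends on its *overpayment ratio*, the buyer's total outlay divided by the cost of the cheapest route.

Khaledi, Khaledi and Rabiee [2] pointed to two weaknesses of these methods: premiums can be large, and motion is ignored. They proposed a Bayesian auction on costs and path durations, and compared its overpayment ratio with that of Ad Hoc-VCG by simulation at several speeds and densities. Their auction needs a prior, and it treats each route as one bidder whose members know one another's costs. Three questions remain. How large is the overpayment when every node keeps its cost private? What does mobility do to it? How much can an optimal Bayesian auction improve on it?

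We answer these questions for the power control model of [1], extended with motion, fixed costs and private departure times. Relays form a Poisson process in $\mathbb R^m$ and move independently. A route is leased for an announced period, during which trajectories are known. Power is not capped, and interference is not modeled. All ratios are ratios of expectations. The following summary assumes that energy prices are bounded away from zero and infinity and that the source is not cheaper than all relays.

Our contributions are fourfold. First, we prove an exact identity for the expected premium at every distance. It bounds the overpayment ratio by $1+\alpha/(m-1)$, independently of density, speeds and prices. Second, for long routes we prove the law

$$m\cdot\text{premium}=(\alpha-1)\cdot\text{transmission cost}-\text{fixed costs}-\text{motion term},$$

up to lower order terms, where the motion term is explicit and nonnegative. Third, when velocities are constant and the lease has the cost-minimizing length, we express the motion term through the cost of route set-up. Fourth, we prove that the resulting guarantee $1+(\alpha-1)/m$ cannot be improved by any Bayesian mechanism. Knowing the prior and giving up dominant strategies therefore does not help in the worst case over priors.

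The proofs rest on two deformations of the network. The total premium measures how fast the least cost rises when relays are deleted at random. Stretching space sideways lowers the density just as deletion does, but it keeps the winning route available, so its effect can be computed link by link. A second stretch, which preserves volume, then determines how a long route divides its energy between forward and sideways transmission.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 contains the results and their proofs. Section 5 evaluates the formulas, and Section 6 concludes. Auxiliary estimates are proved in the appendices.

## 2 Related work

Studies of overpayment can be grouped by what they take to be random. Table 1 summarizes them.

**Table 1.** Results on overpayment in path auctions.

| Category | Work | Setting | Result | Mobility |
|---|---|---|---|---|
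| Worst case | [3], [4] | arbitrary graphs | overpayment can grow linearly with hop count | no |
| Worst case | [1] | power control | ratio at most $2^{\alpha+1}c_{\max}/c_{\min}$ | no |
| Random graph | [5] | Erdős–Rényi, unit costs | constant average overpayment | no |
| Random graph | [6] | random geometric graphs | small frugality ratio | no |
| Random costs | [7], [8] | uniform costs on $[0,1]$ | ratio at least 2, tending to 2 in complete graphs | no |
| Random costs | [2] | routes as bidders | ratios found by simulation | yes |
| Both | this paper | power control, general prices | exact law and optimal guarantee | yes |

In the first category, Archer and Tardos [3] and Elkind, Sahai and Steiglitz [4] showed that large overpayments are unavoidable in general graphs. The closest result to ours is the bound of Anderegg and Eidenbenz [1], where $c_{\min}$ and $c_{\max}$ are the extreme energy prices. It holds for every placement of the nodes. In that generality, the factor $c_{\max}/c_{\min}$ is necessary for VCG, as a single cheap relay beside an expensive source shows. We show that under random placement this factor disappears and the dependence on $\alpha$ becomes linear.

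In the other categories, exact constants have been obtained for particular cost distributions [5], [7], [8]. Ercal *et al.* [6] bound the frugality of VCG in random wireless networks. Our constant depends only on the dimension and the path loss exponent, and it comes with a matching lower bound for all Bayesian mechanisms.

Several of our tools are borrowed. With nodes at rest, equal prices and no fixed costs, the least cost is essentially the Euclidean first-passage time of Howard and Newman [9], whose mean was differentiated by Howard [10]. Lemma 2 is a formula of Margulis–Russo type, and Janson and Sorkin [8] use a similar derivative for matroid auctions. Expanding the cost of an optimal path under a volume-preserving map is the method by which Bakhtin and Dow [11] prove differentiability of limit shapes. Lemma 4 is Myerson's argument [12]. Lemma 7 follows the estimates for greedy lattice animals and paths in [13], [14].

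## 3 System Model

Fix $m\ge2$ and $\alpha\ge2$. At time 0, the relays form a Poisson process of density $\lambda$ in $\mathbb R^m$. Relay $i$ has a *mark* $(W_i,c_i,b_i,s_i)$. Its position is $X_i(t)=X_i(0)+W_i(t)$, where $W_i$ is continuous and $W_i(0)=0$. The number $c_i>0$ is its energy price, $b_i\ge0$ is its running cost per unit time, and $s_i\ge0$ is its cost of setting up a route. Marks are i.i.d. and independent of the initial positions. The components of a mark may be arbitrarily dependent. Relay $i$ also has a *duration* $d_i\in(0,\infty]$, after which it leaves. Durations are i.i.d. and independent of everything else, and we write $G(t)=\Pr(d_i\ge t)$.

The destination buys a route for a *lease* $[0,\tau]$ with $G(\tau)>0$, and holds a new auction when the lease expires. We analyze one auction. Only relays with $d_i\ge\tau$ can serve.

Let $\langle\cdot\rangle$ denote the time average over the lease, and let $x_i=\langle X_i\rangle$ be the *mean position* of node $i$. Translating a point by a function of its mark preserves the intensity measure. Hence the mean positions of the usable relays form a Poisson process of density $\rho=\lambda G(\tau)$, with independent marks of the original law. The source and the destination have fixed marks and stay throughout the lease. Their mean positions are $0$ and $Le_1$, where $e_1$ is the first unit vector.

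Let $c_0$ be the price of the source and $c$ the price of a generic relay. We assume throughout that

$$c_0,\,c\le c_{\max}<\infty,\qquad \mathbb E\,c^{-m/\alpha}<\infty,\qquad \Pr(c\le c_0)>0. \tag{A}$$

The middle condition holds whenever prices are bounded away from zero.

All costs and payments are measured per unit time. Put $Z_{ij}(t)=X_j(t)-X_i(t)$ and $z_{ij}=\langle Z_{ij}\rangle=x_j-x_i$. Sending to $j$ costs node $i$

$$w_{ij}=c_i\langle|Z_{ij}|^\alpha\rangle+b_i+s_i/\tau .$$

A *route* $P$ is a finite sequence of distinct nodes from the source to the destination. Summing the three terms over its links gives its cost $w(P)=T(P)+B(P)+S(P)$, split into transmission, running and set-up costs. By Jensen's inequality,

$$|z_{ij}|^\alpha\le\langle|Z_{ij}|^\alpha\rangle . \tag{1}$$

Trajectories are verifiable, while $c_i,b_i,s_i,d_i$ are private. A relay may misreport its costs, understate its duration, or refuse any of its links. As in [2], overstating a duration is excluded, because payment is made only after the service. Utility is payment minus cost.

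The VCG auction selects a cheapest route $P^*$, breaking ties by a fixed measurable rule. Let $w^*$ be its cost and $w^*_{-i}$ the least cost of a route avoiding $i$. Each relay on $P^*$ receives its reported cost plus the premium $\Delta_i=w^*_{-i}-w^*$. These minima exist almost surely by Lemma 5 in Appendix A.

A function of routes written without an argument denotes its expectation on $P^*$. For example, $T=\mathbb E\,T(P^*)$. The expected cost, expected premium and overpayment ratio are

$$C=C(L,\rho)=T+B+S,\qquad \Pi=\mathbb E\sum_{i}\Delta_i,\qquad R=\frac{C+\Pi}{C}.$$

The source's own link is counted in both the numerator and the denominator of $R$.

We use the mapping and thinning theorems for Poisson processes and the *Mecke formula* [15]. The latter says that, for a Poisson process $\Phi$ with intensity measure $\nu$ and measurable $f\ge0$,

$$\mathbb E\sum_{y_1,\dots,y_n\in\Phi\text{ distinct}} f(y_1,\dots,y_n;\Phi)=\int \mathbb E f\big(y_1,\dots,y_n;\Phi\cup\{y_1,\dots,y_n\}\big)\,\nu^n(dy).$$

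## 4 The proposed analysis

We first define the quantities that appear in the law. For a diagonal matrix $H$, let

$$V_H(P)=\alpha\sum_{(i,j)\in P}c_i\,\big\langle|Z_{ij}|^{\alpha-2}Z_{ij}\big\rangle\cdot Hz_{ij}.$$

This is the rate at which the cost of $P$ changes when the map $e^{\epsilon H}$ is applied to all mean positions. If the entries of $H$ lie in $[-1,1]$, Hölder's inequality and (1) give

$$|V_H(P)|\le\alpha T(P). \tag{2}$$

Let $H_\parallel=\operatorname{diag}(1,0,\dots,0)$ and $H_\perp=I-H_\parallel$, and write $V_\parallel$ and $V_\perp$ for the corresponding functions. The *motion term* is

$$M(P)=\alpha T(P)-V_\parallel(P)-V_\perp(P)=\alpha\sum_{(i,j)\in P}c_i\big\langle|Z_{ij}|^{\alpha-2}Z_{ij}\cdot(Z_{ij}-z_{ij})\big\rangle . \tag{3}$$

It is nonnegative by (2) with $H=I$, and it vanishes when the nodes are at rest. For $\alpha=2$ it equals $2\sum c_i\langle|Z_{ij}-z_{ij}|^2\rangle$, which is twice the extra transmission cost caused by relative motion.

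### 4.1 Incentive Compatibility and Premiums

The usual VCG argument covers all the deviations in our model.

**Lemma 1.** *Whatever the other relays report, provided that the minima exist, truthful reporting maximizes a relay's utility and makes it nonnegative.*

*Proof.* Evaluate routes with the true costs of $i$ and the reports of the others. If $P$ is selected, the utility of $i$ is $w^*_{-i}-w(P)$, whether or not $i$ lies on $P$. The first term does not depend on what $i$ does. Understating its duration or refusing links only removes routes through $i$. A truthful report minimizes $w(P)$ over all available routes, including those that avoid $i$. ∎

The next lemma relates the premium to the density of relays.

**Lemma 2.** *The function $C(L,\rho)$ is differentiable in $\rho$, and $\Pi=-\rho\,\partial C/\partial\rho$.*

*Proof.* Let $w_0$ be the deterministic cost of the direct link from source to destination. Let $N$ be the largest number of relays on a route of cost at most $w_0$. By Lemma 5, every moment of $N$ is bounded when $\rho$ ranges over a bounded set.

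Condition on the network. For each relay $i$ on $P^*$, choose a cheapest route $P_i$ avoiding $i$. Let $Q$ be the set of relays on $P^*$ and on these routes. All of these routes cost at most $w_0$, so $|Q|\le N+N^2$.

Delete each relay independently with probability $1-e^{-\epsilon}$, where $0<\epsilon\le1$. The least cost rises by an amount in $[0,w_0]$, and it does not rise if $P^*$ survives. If a relay $i$ of $P^*$ is the only deleted member of $Q$, the rise is exactly $\Delta_i$, because $P_i$ survives. The probability of this event differs from $\epsilon$ by at most $|Q|\epsilon^2$. Two or more members of $Q$ are deleted with probability at most $|Q|^2\epsilon^2$. Hence the conditional expected rise differs from $\epsilon\sum_i\Delta_i$ by at most $2w_0|Q|^2\epsilon^2$.

Put $f(u)=C(L,e^{-u})$, and let $\Pi(u)$ be the expected premium at density $e^{-u}$. Taking expectations gives

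$$f(u+\epsilon)-f(u)=\epsilon\,\Pi(u)+O(\epsilon^2),$$

uniformly for $u$ in compact sets. So the right derivative of $f$ is $\Pi(u)$. Comparing one step of size $2\epsilon$ from $u-\epsilon$ with two steps of size $\epsilon$ gives $\Pi(u-\epsilon)=\Pi(u)+O(\epsilon)$. Therefore the left derivative is also $\Pi(u)$. ∎

### 4.2 The Overpayment at Every Distance

We now change the density by moving relays instead of deleting them.

**Lemma 3.** *Let $H$ be diagonal with entries in $[-1,1]$. There is a constant $K$, depending only on $\alpha$, such that for $|\epsilon|\le1$,*

$$C\big(e^{\epsilon H_{11}}L,\;e^{-\epsilon\operatorname{tr}H}\rho\big)\le C(L,\rho)+\epsilon V_H+K\epsilon^2C(L,\rho).$$

*Proof.* Replace every mean position $x_i$ by $e^{\epsilon H}x_i$ and keep all marks. The result is a network of our model with density $e^{-\epsilon\operatorname{tr}H}\rho$ and terminal distance $e^{\epsilon H_{11}}L$. The old winner $P^*$ is a route in it, so the new cost of $P^*$ bounds the new least cost.

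A link vector $Z$ with mean $z$ becomes $Z+y$, where $y=(e^{\epsilon H}-I)z$. We have $|y|\le2|\epsilon||z|$ and $|y-\epsilon Hz|\le\epsilon^2|z|$. Since $\alpha\ge2$, Taylor's theorem gives

$$|Z+y|^\alpha\le|Z|^\alpha+\alpha|Z|^{\alpha-2}Z\cdot y+\tfrac{\alpha(\alpha-1)}2(|Z|+|y|)^{\alpha-2}|y|^2. \tag{4}$$

The right side is at most

$$|Z|^\alpha+\epsilon\alpha|Z|^{\alpha-2}Z\cdot Hz+K'\epsilon^2(|Z|+|z|)^\alpha,$$

where $K'$ depends only on $\alpha$. By (1), $\langle(|Z|+|z|)^\alpha\rangle\le2^\alpha\langle|Z|^\alpha\rangle$. Now average over time, multiply by the sender's price, sum over $P^*$ and take expectations. The running and set-up costs of $P^*$ have not changed, so the claim follows. ∎

**Theorem 1.** *Under (A), for every distance, density and mobility model,*

$$(m-1)\,\Pi=V_\perp .$$

*In particular, $R\le1+\alpha/(m-1)$.*

*Proof.* The stretch with $H=H_\perp$ leaves the mean positions of both terminals fixed. Lemma 3 gives

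$$C\big(L,e^{-(m-1)\epsilon}\rho\big)-C(L,\rho)\le\epsilon V_\perp+O(\epsilon^2).$$

By Lemma 2, the left side is $(m-1)\Pi\epsilon+o(\epsilon)$. The inequality holds for both signs of $\epsilon$, so the coefficients of $\epsilon$ are equal. Finally, $V_\perp\le\alpha T\le\alpha C$ by (2). ∎

For nodes at rest in the plane, the identity reads

$$\Pi=\alpha\;\mathbb E\sum_{(i,j)\in P^*}c_i|z_{ij}|^\alpha\sin^2\theta_{ij},$$

where $\theta_{ij}$ is the angle between the link and the source–destination axis. Premiums are defined by losing routes, yet their expected sum is determined by the shape of the winning route alone.

### 4.3 The Overpayment on Long Routes

By Lemma 6 in Appendix B, $C(L,\rho)/L$ converges to a finite limit $\mu$, the *cost per unit distance*. By Lemma 7, $\mu>0$ if $\mathbb E\,c^{-p}<\infty$ for some $p>m/(\alpha-1)$. This includes all prices bounded away from zero. From now on, $L\to\infty$ with all other parameters fixed.

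**Theorem 2.** *Under (A),*

$$m\,\Pi=(\alpha-1)T-B-S-M+o(L). \tag{5}$$

*If $\mu>0$, then*

$$R=1+\frac{\alpha-1}{m}-\frac{\alpha(B+S)+M}{m\,C}+o(1). \tag{6}$$

*In that case $\limsup R\le1+(\alpha-1)/m$, and $R$ converges to this value if the nodes are at rest and have no running or set-up costs.*

*Proof.* Take $H=H_\parallel-H_\perp/(m-1)$. Its trace is zero and $H_{11}=1$, so Lemma 3 gives

$$C(e^\epsilon L,\rho)-C(L,\rho)\le\epsilon V_H+K\epsilon^2C(L,\rho).$$

Apply this with $\epsilon$ and with $-\epsilon$, where $0<\epsilon\le1$. Dividing by $\epsilon L$ and letting $L\to\infty$ yields

$$\Big(\frac{e^\epsilon-1}{\epsilon}-K\epsilon\Big)\mu\le\liminf\frac{V_H}L\le\limsup\frac{V_H}L\le\Big(\frac{1-e^{-\epsilon}}{\epsilon}+K\epsilon\Big)\mu .$$

Letting $\epsilon\to0$ shows that $V_H=\mu L+o(L)=C+o(L)$.

By Theorem 1, $V_\perp=(m-1)\Pi$, and so $V_H=V_\parallel-\Pi$. Hence $V_\parallel=C+\Pi+o(L)$. Substituting both values into (3) gives

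$$\alpha T-M=C+m\Pi+o(L).$$

Since $C=T+B+S$, this is (5). If $\mu>0$, we may divide by $mC$ to obtain (6). The last statements follow because $B$, $S$ and $M$ are nonnegative and all vanish in the stated case. ∎

If relays of one price could be placed anywhere along the axis, the best hop length would make $(\alpha-1)$ times the transmission cost equal to the fixed cost. Equation (5) says that the premium measures how far the scarcity of suitable relays pushes the route from this balance.

### 4.4 The Optimal Lease

A short lease incurs set-up costs often. A long lease lets neighbors drift apart and excludes relays that will soon leave. Write $\mu(\tau)$ for the cost per unit distance and unit time under lease $\tau$. At a best lease, the motion term can be eliminated from the law.

**Theorem 3.** *Assume (A), and let every node move at a constant velocity. Suppose that $\tau$ is a local minimizer of $\mu(\cdot)$ and that $G$ is differentiable at $\tau$. Put $\eta=-\tau G'(\tau)/G(\tau)$. Then*

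$$M+\eta\,\Pi=S+o(L),$$

*and consequently*

$$(m-\eta)\,\Pi=(\alpha-1)T-B-2S+o(L). \tag{7}$$

*Proof.* Let $v_i$ be the velocity of node $i$. At time $\theta\tau$, with $\theta\in[0,1]$,

$$Z_{ij}=z_{ij}+\tau(\theta-\tfrac12)(v_j-v_i).$$

Describe the network by its mean positions and marks. Replacing $\tau$ by $e^\epsilon\tau$ then has three effects. It multiplies $Z-z$ by $e^\epsilon$ at each $\theta$. It multiplies the terms $s_i/\tau$ by $e^{-\epsilon}$. It also multiplies the density by $e^{-\chi}$, where

$$\chi=\ln G(\tau)-\ln G(e^\epsilon\tau)=\eta\epsilon+o(\epsilon).$$

The law of the marks is unchanged, since durations are independent of them.

We realize the new density by applying $e^{\chi H_\perp/(m-1)}$ to the mean positions. The old winner remains a route, and each of its link vectors changes by

$$y=\epsilon\Big(Z-z+\frac{\eta}{m-1}H_\perp z\Big)+y',\qquad |y'|\le o(|\epsilon|)\,(|Z|+|z|).$$

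Using (4) as in Lemma 3, the expected least cost under the new lease is at most

$$C+\epsilon\Big(M+\frac{\eta V_\perp}{m-1}-S\Big)+o(|\epsilon|)\,C,$$

where the factor $o(|\epsilon|)$ does not depend on $L$. By Theorem 1, the expression in parentheses is $M+\eta\Pi-S$.

For small $\epsilon$ of either sign, $\mu(e^\epsilon\tau)\ge\mu(\tau)$. Therefore

$$\liminf_{L\to\infty}\ \epsilon\,\frac{M+\eta\Pi-S}{L}\ge-o(|\epsilon|).$$

Divide by $|\epsilon|$ and let $\epsilon\to0$ from each side. This proves the first claim, and substitution into (5) gives (7). ∎

A minimizing lease exists, for example, when prices and set-up costs are bounded below by positive constants $c_{\min},s_{\min}$ and durations are exponential. Each link then costs at least $c_{\min}^{1/\alpha}(s_{\min}/\tau)^{1-1/\alpha}|z_{ij}|$, so $\mu(\tau)\to\infty$ as $\tau\to0$. Lemma 7 gives $\mu(\tau)\to\infty$ as $\tau\to\infty$. The deformation above gives $\mu(e^\epsilon\tau)\le(1+O(|\epsilon|))\mu(\tau)$ locally uniformly in $\tau$, so $\mu$ is continuous.

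### 4.5 The Optimal Guarantee

We now compare VCG with all Bayesian mechanisms. To make the lower bound stronger, we let the mechanism know the prior and observe everything except the relays' prices. It may be randomized. It must always select a route, and the sum of the absolute values of its payments must have finite expectation.

The *load* $q_i$ of relay $i$ is $\langle|Z_{ij}|^\alpha\rangle$ if it sends to $j$ on the selected route, and zero if it is not on that route. Consider a relay with observable data $y$ that truthfully reports price $c$. Let $q_y(c)$ and $U_y(c)$ be its expected load and utility, averaged over the rest of the network. *Bayesian incentive compatibility* and *individual rationality* require these to be finite and to satisfy

$$U_y(c)\ge U_y(c')+(c'-c)\,q_y(c'),\qquad U_y(c)\ge0, \tag{8}$$

for almost every $y$ and all possible prices $c,c'$. If relays know more about the network, their constraints imply (8) by averaging. In particular, VCG satisfies (8).

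The *outlay* of a mechanism is its total payment plus the cost of the source's link. Let $\mathrm{OPT}$ be the infimum of the expected outlay over these mechanisms. Then $C\le\mathrm{OPT}\le C+\Pi$.

**Lemma 4.** *Let $c_i=\zeta+\gamma_i$, where $\zeta\ge0$ is a constant, $\gamma_i$ is independent of all other data, and $\Pr(\gamma_i\le x)=x^a$ on $[0,1]$ for some $a>0$. Under (8), the expected total utility of the relays is at least $\frac1a\,\mathbb E\sum_i\gamma_iq_i$.*

*Proof.* Write $q_y$ and $U_y$ as functions of $\gamma$. Adding the two incentive constraints between a pair of prices shows that $q_y$ is nonincreasing. Summing (8) over finer and finer partitions of $[\gamma,1]$ gives $U_y(\gamma)\ge\int_\gamma^1q_y(x)\,dx$. Hence

$$\mathbb E\,U_y(\gamma)\ge\int_0^1x^aq_y(x)\,dx=\frac1a\,\mathbb E[\gamma\,q_y(\gamma)].$$

Integrate over $y$ and apply the Mecke formula. ∎

**Theorem 4.** *Fix the density, the lease, the terminals' marks, the law of the durations and the joint law of $(W,b,s)$. For every $\delta>0$, there is a distribution of relay prices, independent of the other data, bounded away from zero and satisfying (A), for which*

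$$\liminf_{L\to\infty}\frac{\mathrm{OPT}}{C}\ge1+\frac{\alpha-1}{m}-\delta .$$

*Consequently, with suprema over all such distributions,*

$$\sup\ \liminf_{L\to\infty}\frac{\mathrm{OPT}}C=\sup\ \limsup_{L\to\infty}R=1+\frac{\alpha-1}m .$$

*Proof.* Take the prices of Lemma 4 with $a>m/(\alpha-1)$ and $0\le\zeta\le c_0/2$. Let $\mu_\zeta$ be the cost per unit distance. Put

$$\beta=1+\frac1a,\qquad \varepsilon_a=\alpha-1-\frac ma>0 .$$

We also use an *auxiliary network*, whose quantities carry a prime. In it, $\zeta=0$, and the source price and all running and set-up costs are divided by $\beta$. Since $\mathbb E\gamma^{-p}<\infty$ for $p<a$, all these networks satisfy (A). By Lemma 7, they have positive cost per unit distance.

*Step 1: a lower bound on the outlay.* The outlay equals the cost of the selected route $P$ plus the total utility of the relays. By Lemma 4, its expectation is at least

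$$\mathbb E\Big[w(P)+\frac1a\sum_i\gamma_iq_i\Big]\ge\beta\,\mathbb E\,w'(P)\ge\beta\,C'.$$

Therefore

$$\liminf\mathrm{OPT}/C\ge\beta\mu'/\mu_\zeta . \tag{9}$$

*Step 2: fixed costs are a small part of $C'$.* Let $T_0'$ be the expected transmission cost of the source on the auxiliary winner. Halving the source price lowers $C'$ by at least $T_0'/2$. By Lemma 6 it does not change $\mu'$, so $T_0'=o(L)$.

Lemma 4, applied to VCG in the auxiliary network, gives $\Pi'\ge(T'-T_0')/a$. Theorem 2 gives $m\Pi'\le(\alpha-1)T'-B'-S'+o(L)$. Combining the two,

$$B'+S'\le\varepsilon_aT'+o(L)\le\varepsilon_aC'+o(L).$$

In the original network with $\zeta=0$, the auxiliary winner has expected cost $C'+(T_0'+B'+S')/a$. Hence

$$\mu_0\le(1+\varepsilon_a/a)\,\mu'. \tag{10}$$

*Step 3: prices can be bounded away from zero.* Let $C_\zeta(\ell)$ be the expected least cost at distance $\ell$. Inequality (11) in Appendix B gives, for every $\epsilon>0$ and $\ell\ge1$,

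$$\mu_\zeta\le\frac{(1+\epsilon)C_\zeta(\ell)+K_\epsilon}{\ell}.$$

The constant $K_\epsilon$ can be taken independent of $\zeta\le c_0/2$, because all prices are at most $1+c_0$ and every relay with $\gamma_i\le c_0/2$ has price at most $c_0$.

For fixed $\ell$, the cost of each route decreases to its value at $\zeta=0$ as $\zeta\downarrow0$. The least cost is bounded by the cost of the direct link, so $C_\zeta(\ell)\to C_0(\ell)$ by dominated convergence. Letting $\zeta\to0$, then $\ell\to\infty$, then $\epsilon\to0$ gives $\limsup_{\zeta\to0}\mu_\zeta\le\mu_0$.

Together with (10), this yields

$$\liminf_{\zeta\to0}\frac{\beta\mu'}{\mu_\zeta}\ge\frac{a+1}{a+\varepsilon_a}.$$

As $a\downarrow m/(\alpha-1)$, we have $\varepsilon_a\to0$, and the right side tends to $1+(\alpha-1)/m$. Choosing $a$ and then $\zeta>0$ in (9) proves the first claim. The second follows from Theorem 2 and $\mathrm{OPT}/C\le R$. ∎

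## 5 Numerical Results

The numbers in this section are evaluations of the formulas above, not simulations. Table 2 uses prices in $[1,5]$, the cost range of [2]. Only the first row depends on this range. That row holds for every placement, while the others concern expectations under random placement.

**Table 2.** Guarantees on the overpayment ratio.

| Guarantee | $\alpha=2$ | $\alpha=3$ | $\alpha=4$ |
|---|---|---|---|
| Bound of [1] | 40 | 80 | 160 |
| Every distance, $m=2$ (Theorem 1) | 3 | 4 | 5 |
| Long routes, $m=2$ (Theorem 2) | 3/2 | 2 | 5/2 |
| Long routes, $m=3$ (Theorem 2) | 4/3 | 5/3 | 2 |

Consider long routes in the plane with $\alpha=2$. Since $\mathrm{OPT}\ge C$, an optimal auction asymptotically saves at most one third of the outlay of VCG, for any prior bounded away from zero. By Theorem 4, there are priors for which it saves almost nothing.

Theorem 3 quantifies the effect of mobility. With constant velocities, no departures and a best lease, (7) becomes

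$$R=\frac32-\frac{2B+3S}{2C}+o(1).$$

If route set-up accounts for a tenth of the cost and there are no running costs, the ratio is $1.35$ in the limit. Speed, density and prices affect the ratio only through the two cost shares.

If instead the nodes are at rest and leave after exponential times of mean $\bar d$, then $M=0$ and $\eta=\tau/\bar d$. At a best lease, $\Pi=(\bar d/\tau)S+o(L)$. The expected premium can then be computed from the set-up cost and the mean duration.

## 6 Conclusion

In random mobile networks with power control, the expected VCG premium on long routes obeys an exact linear law. For prices bounded away from zero and satisfying (A), the law limits the overpayment ratio to $1+(\alpha-1)/m$, with fixed costs and motion entering as deductions. No Bayesian mechanism offers a better guarantee over these priors.

The results concern expectations, and we have not shown that the premium of a single long route concentrates. The bound for every distance is not claimed to be tight. Interference, prediction errors and a hard limit on range, as in the simulations of [2], lie outside the model.

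## Appendix A

**Lemma 5.** *Fix $w_0<\infty$, and let $n(P)$ be the number of relays on $P$. Under (A),*

$$\mathbb E\sum_{P:\,w(P)\le w_0}2^{n(P)}$$

*is bounded when $\rho$ ranges over a bounded set. In particular, almost surely only finitely many routes cost at most $w_0$, and the largest number $N$ of relays on such a route has $\mathbb E\,2^N$ bounded.*

*Proof.* Consider a route with relays $1,\dots,n$, and put $x_{n+1}=Le_1$. By (1), its cost is at least $\sum_{k=1}^nc_k|x_k-x_{k+1}|^\alpha$. For $\theta>0$, the indicator of $w(P)\le w_0$ is at most $e^{\theta(w_0-w(P))}$.

Apply the Mecke formula and integrate over relays $1,2,\dots,n$ in this order. Each integration contributes the factor

$$\rho\,\mathbb E\int_{\mathbb R^m}e^{-\theta c|x|^\alpha}dx=\rho\,\theta^{-m/\alpha}\,\mathbb E\,c^{-m/\alpha}\int_{\mathbb R^m}e^{-|x|^\alpha}dx .$$

For large $\theta$, this is at most $1/4$ throughout the given set of densities. The expectation in the statement is then at most $e^{\theta w_0}\sum_{n\ge0}2^{-n}$. ∎

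## Appendix B

**Lemma 6.** *Under (A), $C(L,\rho)/L$ converges to a finite limit $\mu$. The limit is the same for all terminal marks allowed by (A).*

*Proof.* Let $C(\cdot)$ and $\hat C(\cdot)$ be the expected least costs for two choices of terminal marks, and let $c_0$ be the source price in the first. Call a relay *good* if

$$c_i\le c_0,\qquad b_i+s_i/\tau\le K_1,\qquad \max_{t\le\tau}|X_i(t)-x_i|\le K_1 .$$

Choose $K_1$ so large that good relays have positive density and the terminals of both choices satisfy the last inequality.

Fix $\ell\ge1$ and put $k=\lfloor L/\ell\rfloor$. For $0\le n\le k$, let $g_n$ be the good relay whose mean position is nearest to $n\ell e_1$, and let $r_n$ be that distance. The moment $\mathbb E\,r_n^\alpha$ is finite and independent of $n$ and $\ell$.

For $n<k$, place imaginary terminals with the first choice of marks at $n\ell e_1$ and $(n+1)\ell e_1$. Take a cheapest route between them. Its expected cost is $C(\ell)$. Now replace its terminals by $g_n$ and $g_{n+1}$. Only the first and last links, which may coincide, are affected. Their vectors change by at most $r_n+r_{n+1}+4K_1$ at all times. No sender's price increases, and the fixed costs increase by at most $K_1$.

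For every $\epsilon>0$, there is $A_\epsilon$ such that $(x+y)^\alpha\le(1+\epsilon)x^\alpha+A_\epsilon y^\alpha$ for all $x,y\ge0$. The resulting walk from $g_n$ to $g_{n+1}$ therefore has expected cost at most $(1+\epsilon)C(\ell)+K_\epsilon$. Here $K_\epsilon$ depends only on $\epsilon,\alpha,m,c_{\max},K_1$ and a lower bound on the density of good relays.

Concatenate these walks. With the second choice of terminals, add a link from the source to $g_0$ and a link from $g_k$ to the destination. For fixed $\ell$, the expected costs of these two links are bounded in $L$. Erasing loops produces a route and does not increase the cost. Hence

$$\limsup_{L\to\infty}\frac{\hat C(L)}L\le\frac{(1+\epsilon)C(\ell)+K_\epsilon}{\ell}<\infty . \tag{11}$$

Letting $\ell\to\infty$ along a suitable sequence and then $\epsilon\to0$ gives $\limsup\hat C(L)/L\le\liminf C(L)/L$. Exchanging the two choices completes the proof. ∎

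**Lemma 7.** *Assume (A), and let $\mathbb E\,c^{-p}<\infty$ for some $p>m/(\alpha-1)$. Then $\mu\ge\kappa\rho^{-(\alpha-1)/m}$, where $\kappa>0$ depends only on $m$, $\alpha$ and the law of $c$.*

*Proof.* For a Poisson process of unit density, consider polygons that start at the origin and visit $k\ge1$ distinct points. Let $Y$ be the supremum of $k/\Lambda$ over all such polygons, where $\Lambda$ is the length. The indicator of $k/\Lambda>y$ is at most $e^{k-y\Lambda}$, so the Mecke formula gives

$$\Pr(Y>y)\le\sum_{k\ge1}\Big(e\,y^{-m}\int_{\mathbb R^m}e^{-|x|}dx\Big)^k .$$

This is $O(y^{-m})$ for large $y$. Since $m\ge2$, we get $\mathbb EY<\infty$.

Put $\xi_i=c_i^{-1/(\alpha-1)}$. Let $Y_u$ be the same supremum for the mean positions of the relays with $\xi_i>u$, or zero if there are none. Let $\Gamma=\int_0^\infty Y_u\,du$. By scaling,

$$\mathbb E\,\Gamma=\rho^{1/m}\,\mathbb EY\int_0^\infty\Pr(\xi>u)^{1/m}du .$$

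This is finite, because $\Pr(\xi>u)=O(u^{-p(\alpha-1)})$ and $p(\alpha-1)>m$.

Take any route $P$, and let $\Lambda=\sum_{(i,j)\in P}|z_{ij}|\ge L$. Skipping vertices does not lengthen a polygon, so $P$ has at most $Y_u\Lambda$ relays with $\xi_i>u$. Integrating over $u$, the sum of $\xi_i$ over all senders on $P$ is at most $\xi_0+\Gamma\Lambda$. By Hölder's inequality and (1),

$$\Lambda^\alpha\le\Big(\sum c_i|z_{ij}|^\alpha\Big)\Big(\sum\xi_i\Big)^{\alpha-1}\le w(P)\,(\xi_0+\Gamma\Lambda)^{\alpha-1}.$$

Thus $w(P)\ge L(\xi_0/L+\Gamma)^{1-\alpha}$ for every route. Jensen's inequality gives $C/L\ge(\xi_0/L+\mathbb E\Gamma)^{1-\alpha}$, and the claim follows as $L\to\infty$. ∎
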